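# Posterior-sampling agents who are unsure of their own payoffs learn Nash equilibrium without a grain of truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees that posterior-sampling agents reach Nash equilibrium in general repeated games rely on a grain of truth. This requirement can fail for almost every game when payoffs range over a continuum and equilibria are mixed, which is the setting of the impossibility results of Jordan and of Foster and Young. We show that agents who learn their own payoffs from noisy rewards can do without it. Each agent holds an arbitrary prior over payoff matrices and models its opponents by the rules they actually use. Such self-consistent profiles always exist. In every one of them, for almost every game and at any discount factors, agents learn to predict one another and play approaches Nash equilibrium along a set of rounds of density one. The conclusion concerns actual mixed actions, conditional on all private information. The average prediction error is $O(T^{-1/4}\sqrt{\log T})$, as is the average Nash gap of myopic agents, and the exponent $1/4$ is sharp. Convergence can fail in every round if an agent maximizes instead of sampling, or is told its own payoffs.

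## 1 Introduction

An AI agent deployed in a market seldom knows its competitors' payoffs, and often has to estimate its own. Kang (2026) models such agents by *posterior-sampling best response* (PS-BR). In each round, an agent draws a hypothesis about its own payoff matrix and its opponents' strategies, and best responds to the draw. Kang's convergence results use finite menus of hypotheses that contain the truth and satisfy identifiability conditions. They are stated for a class of games that excludes matching pennies.

The restriction to finite menus matters. In a mixed equilibrium, one player's mixing probabilities are determined by another player's payoffs. If payoffs range over a continuum, successful learning produces a continuum of mutually singular laws of play. No prior has a grain of truth for more than countably many of them.

The natural repair is to put on the menu the strategy that the opponents would follow under *each* possible payoff profile. For expected-utility maximizers who know their own payoffs, this is Jordan's (1991) model of Bayesian learning. There, expectations converge to equilibrium, but actual strategies need not, and players can remain unable to predict one another (Jordan, 1993; Foster and Young, 2001). Kang's private-payoff agents differ from Jordan's in two ways: they sample, and they observe their own payoffs with noise. We therefore ask:

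> *Do posterior samplers who must learn their own payoffs still need a grain of truth?*

We show that they do not. Call a profile *self-consistent* if every agent runs PS-BR on the menu generated by the others' rules. For Gaussian reward noise, we prove the following.

1. Self-consistent profiles exist for all priors and discount factors (Theorem 4.1). Priors may differ across agents and may correlate different agents' payoffs.
2. In **every** self-consistent profile and almost every game, forecasts become accurate and play approaches Nash equilibrium of the true game, along a set of rounds of density one (Theorem 5.1). No identifiability condition or restriction on the stage game is needed.
3. Average prediction errors, and average Nash gaps of myopic agents, are $O(T^{-1/4}\sqrt{\log T})$ (Theorem 5.2). A matching-pennies game gives a lower bound of order $T^{-1/4}$ (Theorem 6.1).
4. In that game, removing either sampling or own-payoff uncertainty destroys convergence (Proposition 6.3).

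Thus private noisy payoffs, which look like an added difficulty, are part of what makes learning succeed.

The main step is to show that a sampler cannot keep its mixed action secret. Noisy rewards carry only $O(\log T)$ information about the game in $T$ rounds, so an agent's posterior moves slowly. A sampler's mixed action is the image of its posterior under a publicly known channel. An observer can therefore predict it from a slightly outdated posterior, and relearning that posterior every $\sqrt T$ rounds costs little. A maximizer's action is instead a discontinuous function of its posterior, and a mixed equilibrium places it at the discontinuity.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 analyzes a single agent, Section 5 derives convergence, and Section 6 examines its limits. Appendix A contains the proofs.

## 2 Related works

**Bayesian learning.** Kalai and Lehrer (1993) obtain Nash convergence under absolute continuity. Nachbar (2005) and Norman (2022) examine when learning is compatible with optimization. With a continuum of payoff types, Jordan (1991, 1995) and Nyarko (1998) prove convergence of *expectations* under independent types. With correlated types, Nyarko (1994) obtains correlated equilibrium. Our self-consistency condition is the sampling analogue of Jordan's model. Our conclusion concerns actual mixed actions, and it gives Nash equilibrium even for correlated priors. It does not contradict Foster and Young (2001), whose players optimize and know their own payoffs.

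**Smoothing and randomized search.** Mixed equilibria can also be learned through payoff shocks (Fudenberg and Kreps, 1993), through smoothed optimization with suitably constructed priors (Noguchi, 2015), or through random search (Germano and Lugosi, 2007). The idea that payoff uncertainty smooths behavior goes back to Harsanyi (1973). Here the smoothing comes from the agent's own posterior. It has no tuning parameter, and the payoff priors are arbitrary.

**Posterior sampling in games.** Ortega and Braun (2010) study resampling in every round. Leike, Lattimore, Orseau and Hutter (2016) prove asymptotic optimality in countable classes when each sample is kept for an effective horizon. Leike, Taylor and Fallenstein (2016) and Wyeth et al. (2025) deduce convergence in probability to approximate equilibrium in unknown computable games, using a countable class with a grain of truth. Their environments are more general than repeated games, but their results do not cover a continuum of payoffs and give no rate. Abe, Ariu and Wang (2026) obtain an average gap of $O(T^{-1/2})$ in zero-sum games with a unique equilibrium, when one central learner samples a game and controls both players. Our agents sample independently from private posteriors in general-sum games. To our knowledge, neither convergence nor its rate was known in this setting.

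**Techniques.** We use the covering bound of Yang and Barron (1999) and the probability-matching arguments of Osband, Russo and Van Roy (2013) and Russo and Van Roy (2016). Our change of measure develops an observation of Leike, Lattimore, Orseau and Hutter (2016): a plausible hypothesis has a chance of being acted upon. The existence proof follows the weak-compactness approach of Milgrom and Weber (1985). Petriconi, Menet and Vernade (2026) study the related problem of learning from a Thompson sampler in a bandit. The main new tools here are the predictability bound in Proposition 4.3 and the matching lower bound.

## 3 Setup

### 3.1 Repeated game with private payoffs

We use the model of Kang (2026, Section 6) with Gaussian noise. Player $i\in\{1,\dots,N\}$ has a finite action set $A_i$ with $|A_i|\ge2$ and a discount factor $\lambda_i\in[0,1)$. The player is *myopic* if $\lambda_i=0$. Let $A=\prod_iA_i$. A *game* is a profile of mean payoff matrices
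$$u=(u_1,\dots,u_N)\in\Theta:=([0,1]^A)^N.$$
In round $t$, the joint action $a^t$ is publicly observed, and player $i$ privately observes
$$r_i^t=u_i(a^t)+\sigma\epsilon_i^t .$$
Here $\sigma>0$ is known and the $\epsilon_i^t$ are independent standard normal variables. Nobody is told $u$.

The public history is $h^t=(a^1,\dots,a^{t-1})$. Player $i$'s observable history is $x_i^t=(h^t,r_i^{1:t-1})$, and $x^t=(x_i^t)_i$.

Throughout, $\|\cdot\|$ is total variation distance and $\mathsf I$ is mutual information. The positive constants $C,c$ depend only on $N$, $|A|$, $\sigma$ and the discount factors. We write
$$\delta_T:=T^{-1/4}\sqrt{\log(T+1)}.$$

### 3.2 Strategy

A *rule* $\beta_i$ is a Borel map from observable histories to $\Delta(A_i)$. Players randomize independently. A profile of rules $\beta$ and a game $u$ induce a law of play $P^u$. Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and define
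$$\ell_i(x_i^t;u_i)=\prod_{s<t}\phi_\sigma\big(r_i^s-u_i(a^s)\big),\qquad
W_i(h^t;u_i)=\int \ell_i(x_i^t;u_i)\prod_{s<t}\beta_i(x_i^s)(a_i^s)\,dr_i^{1:t-1}.$$
The function $W_i(h;\cdot)$ is continuous and at most $1$. It is either everywhere positive or identically zero. In the first case, we call $h$ *possible for $i$* and set
$$f_i^u(h)(a_i)=W_i((h,a);u_i)/W_i(h;u_i),$$
which does not depend on $a_{-i}$. Otherwise we let $f_i^u(h)$ be uniform.

Suppose player $i$ uses any rule $\beta_i'$ against $\beta_{-i}$ in game $u$. Integrating out the opponents' rewards shows that $x_i^t$ has density
$$\ell_i(x_i^t;u_i)\,\prod_{s<t}\beta_i'(x_i^s)(a_i^s)\,\prod_{j\ne i}W_j(h^t;u_j).\tag{1}$$
So, from $i$'s point of view, the opponents play the public-history strategies $f_{-i}^u$. Moreover, $f_i^u(h^t)=E^u[\beta_i(x_i^t)\mid h^t]$ on the path of play. Thus $f^u$ is Kang's induced public-history profile.

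### 3.3 Beliefs

Player $i$ has an arbitrary Borel prior $\pi_i$ on $\Theta$. Call $h$ *admissible for $i$* if it is possible for every $j\ne i$. Whatever $i$ does, only admissible histories occur. At $x_i=(h,r)$ with $h$ admissible, the posterior is
$$\rho_i(du\mid x_i)\ \propto\ \ell_i(x_i;u_i)\prod_{j\ne i}W_j(h;u_j)\,\pi_i(du).\tag{2}$$
By (1), this is the conditional law of $u$ under any own rule that does not depend on $u$. Player $i$'s forecast of the opponents' next action is
$$\hat f_{-i}^t=\int f_{-i}^u(h^t)\,\rho_i(du\mid x_i^t).$$
We write $P_i$ and $E_i$ for the law and expectation when $u\sim\pi_i$ and play follows $P^u$.

### 3.4 Values and Nash equilibrium

For a public-history profile $g$, let $\mu^g_h$ be the law of future actions after $h$, and let $\mu^g$ be that law at the empty history. The continuation payoff is
$$U_i^u(g\mid h^t)=E_{\mu^g_{h^t}}\Big[(1-\lambda_i)\sum_{k\ge0}\lambda_i^k\,u_i(a^{t+k})\Big].$$
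Let $V_i^u(h)=\max_{g_i}U_i^u(g_i,f_{-i}^u\mid h)$. Let $Q_i^u(h,a_i)$ be the same maximum with first action $a_i$.

We write $\mathrm{NE}(u)$ for the set of Nash equilibria of the repeated game with known payoffs $u$. The *stage Nash gap* of a mixed-action profile $\alpha$ is
$$\Gamma(u,\alpha)=\sum_i\Big(\max_{a_i}u_i(a_i,\alpha_{-i})-u_i(\alpha)\Big).$$
The *weak distance* between laws of play is $d(\mu,\nu)=\sum_{k\ge1}2^{-k}\|\mu_{1:k}-\nu_{1:k}\|$, where $\mu_{1:k}$ is the marginal on the first $k$ rounds.

## 4 Self-consistent posterior-sampling agents

A *selector* for player $i$ is a Borel map $b_i(h,u)\in\Delta(A_i)$ supported on $\arg\max Q_i^u(h,\cdot)$. By dynamic programming, $b_i(\cdot,u)$ is a best response to $f_{-i}^u$ in game $u$ after every history.

**Definition 1 (Self-consistent PS-BR).** Player $i$ *uses PS-BR against $\beta_{-i}$* if, for some selector $b_i$,
$$\beta_i(x_i)=\int b_i(h,u)\,\rho_i(du\mid x_i)\tag{3}$$
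at every $x_i=(h,r)$ with $h$ admissible for $i$. The profile $\beta$ is *self-consistent* if this holds for every player.

In each round the agent draws $\tilde u$ from its posterior and plays the first move of a best response to $f_{-i}^{\tilde u}$ under the payoffs $\tilde u_i$. For a product prior, (2) factorizes, and this is Kang's private-payoff rule with the menu $\{f_{-i}^u:u\in\Theta\}$. Tie-breaking may depend on the draw and the public history, but not directly on private rewards.

The true opponent strategy belongs to this menu, but it may have prior probability zero. As in Jordan's model, agents know how their opponents learn. They do not know the game or what their opponents have observed.

**Theorem 4.1 (Existence).** *A self-consistent profile exists for all priors $\pi_1,\dots,\pi_N$ and all discount factors.*

The remaining results of this section concern one player and hold for arbitrary opponents' rules.

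### 4.1 Noisy rewards limit what there is to learn

Let $p^u(\cdot\mid h,a_i)$ be the law of player $i$'s next observation $(a_{-i},r_i)$ in game $u$. Let $\bar p(\cdot\mid x_i,a_i)$ be its average under $\rho_i(\cdot\mid x_i)$. Denote the corresponding mean rewards by $m^u$ and $\bar m$. The *one-step model error* is
$$Y_i(u,x_i,a_i)=\max\big\{|m^u-\bar m|,\ \|p^u-\bar p\|\big\}\in[0,1].$$
Put $Y_i^t=Y_i(u,x_i^t,a_i^t)$, and let $J_i^t=\mathsf I(u;x_i^t)$ under $P_i$.

**Lemma 4.2 (Information budget).** *For every profile of rules and every $T\ge1$,*
$$J_i^{T+1}\le C\log(T+1),\qquad \sum_{t\le T}E_i\big[(Y_i^t)^2\big]\le C\log(T+1).$$

### 4.2 PS-BR agents become predictable

Lemma 4.2 says that agents learn to forecast $f^u$. But $f_i^u$ averages over player $i$'s private rewards, so it can be mixed even when $i$ always plays a pure action. We need to control
$$\kappa_i^t:=\big\|\beta_i(x_i^t)-f_i^u(h^t)\big\|.$$

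**Proposition 4.3 (A sampler's mixed action becomes public).** *Suppose player $i$ uses PS-BR, and let $\bar\beta_i^t=E_i[\beta_i(x_i^t)\mid h^t]$. Then*
$$\sum_{t\le T}E_i\,\mathrm{KL}\big(\beta_i(x_i^t)\,\big\|\,\bar\beta_i^t\big)\le C\sqrt T\log(T+1),
\qquad \frac1T\sum_{t\le T}E_i\,\kappa_i^t\le C\delta_T .$$

No continuity of the selector is required. It may change arbitrarily from one history to the next.

### 4.3 PS-BR agents learn to best respond

Let
$$\Delta_i^t:=V_i^u(h^t)-U_i^u(f^u\mid h^t)$$
be the gain available to player $i$ after $h^t$ if it were told the true game.

**Proposition 4.4 (Vanishing deviation gains).** *Suppose player $i$ uses PS-BR. Then*
$$\frac1T\sum_{t\le T}E_i\,\Delta_i^t\le Ce^{-c\sqrt{\log T}}.$$
*If $i$ is myopic, the bound improves to $C\sqrt{\log(T+1)/T}$.*

The proposition evaluates the strategy that results from resampling in every round. It does not assume that a sampled plan is carried out.

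## 5 Nash convergence without a grain of truth

Player $i$'s *prediction error* compares its forecast with the opponents' actual mixed actions:
$$e_i^t:=\Big\|\hat f_{-i}^t-\bigotimes_{j\ne i}\beta_j(x_j^t)\Big\|.$$
Write $\beta(x^t)=(\beta_j(x_j^t))_j$ and $\Gamma^t=\Gamma(u,\beta(x^t))$. Let $\nu^u_{x^t}$ be the law of future actions given the true game and *all* players' observable histories.

**Theorem 5.1 (Prediction and Nash convergence).** *Let $\beta$ be any self-consistent profile. There are Borel sets $\Theta_i$ with $\pi_i(\Theta_i)=1$ for which the following holds. For every $u\in\bigcap_i\Theta_i$, $P^u$-almost surely, there is a set of rounds of density one along which:*

1. *$e_i^t\to0$ for every $i$;*
2. *$\Delta_i^t\to0$ for every $i$;*
3. *$\inf_{g\in\mathrm{NE}(u)}d(\nu^u_{x^t},\mu^g)\to0$;*
4. *if all players are myopic, the distance from $\beta(x^t)$ to the set of stage Nash equilibria of $u$ tends to zero.*

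If all priors have positive densities, the theorem covers Lebesgue-almost every game. Under a common prior it covers almost every game drawn from that prior. Such a prior may be concentrated on zero-sum games, or on small perturbations of matching pennies.

**Theorem 5.2 (Rates).** *Let $\beta$ be self-consistent, and draw $u$ from a law $\pi$ satisfying $\pi\le B\pi_i$ for every $i$. (A common prior has $B=1$.) Then*
$$\frac1T\sum_{t\le T}E\,e_i^t\le CB\,\delta_T,\qquad \frac1T\sum_{t\le T}E\,\Delta_i^t\le CB\,e^{-c\sqrt{\log T}}.$$
*If all players are myopic, then also*
$$\frac1T\sum_{t\le T}E\,\Gamma^t\le CB\,\delta_T .$$

The constants $C,c$ depend neither on the priors nor on which self-consistent profile is played.

## 6 Limits of the guarantee

Consider *uncertain matching pennies*. Two myopic players have actions $\{0,1\}$, the noise level is $\sigma=1/2$, and
$$u_1(1,a_2)=\frac{1+a_2-\theta}{2},\qquad u_1(0,a_2)=\frac{1-a_2+\theta}{2},\qquad u_2(a_1,a_2)=\mathbf 1\{a_1\ne a_2\}.$$
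Under the common prior, $\theta$ is uniform on $[0,1]$. Let $p$ and $q$ be the probabilities with which players 1 and 2 choose action $1$. For $\theta\in(0,1)$, the unique stage equilibrium is $(p,q)=(1/2,\theta)$.

**Theorem 6.1 (The exponent $1/4$ is sharp).** *There is an absolute constant $t_0$ such that, in every self-consistent profile of this game,*
$$E^\theta\,\Gamma^t\ge \tfrac1{40}\,t^{-1/4}\qquad\text{for all }\theta\in[\tfrac13,\tfrac23]\text{ and }t\ge t_0.$$
*Under the prior, $\frac1T\sum_{t\le T}E\,e_2^t\ge cT^{-1/4}$ for all large $T$.*

The obstacle is that player 2 must track player 1's private estimate of $\theta$. That estimate keeps moving, and player 2 sees it only through player 1's actions.

The same game shows that Theorem 5.1 applies where absolute continuity fails.

**Proposition 6.2 (There is no grain of truth).** *Fix a self-consistent profile of this game and any probability measure $R$ on action paths, such as player 2's prior predictive law. For almost every $\theta$, the true law of play is singular with respect to $R$.*

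Player 2's rewards say nothing about $\theta$, so under self-consistency it follows a public-history strategy that player 1 knows. No such strategy gives convergence if either feature of player 1 is removed. The argument is that of Jordan (1993).

**Proposition 6.3 (Both ingredients are needed).** *Let player 2 follow any public-history strategy known to player 1. Suppose that player 1 either*

1. *knows $\theta$ and uses myopic PS-BR, or*
2. *learns $\theta$ from its rewards and maximizes its posterior expected stage payoff.*

*Then, for almost every $\theta$, almost surely $\Gamma^t\ge\min\{\theta,1-\theta\}$ for all $t\ge2$.*

Finally, Theorem 5.1 cannot be strengthened to convergence along all rounds.

**Proposition 6.4 (Exceptional rounds can persist).** *There is a self-consistent profile of three myopic players with a common prior for which $\limsup_t E\,\Gamma^t\ge1/2$.*

## 7 Conclusion

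Posterior sampling combined with noisy feedback on one's own payoffs leads to Nash play without a grain of truth. For myopic agents, the worst-case average gap is of order $T^{-1/4}$, up to a factor $\sqrt{\log T}$.

The results assume Gaussian noise and correct models of the opponents' learning rules, and they allow a null set of exceptional games. The existence proof is not constructive. We do not claim that the bound on deviation gains for patient agents is sharp.

## Appendix A: Proofs

We use the chain rule and data-processing inequality for information, Pinsker's inequality $\|\mu-\nu\|^2\le\mathrm{KL}(\mu\|\nu)/2$, and four other standard facts.

- **(T1)** For every kernel $R$, $\mathsf I(X;Y\mid Z)\le E\,\mathrm{KL}(\mathrm{law}(X\mid Y,Z)\,\|\,R_Z)$, with equality when $R_Z=\mathrm{law}(X\mid Z)$.
- **(T2, Donsker–Varadhan)** $E_\mu F\le\mathrm{KL}(\mu\|\nu)+\log E_\nu e^F$.
- **(T3, Kakutani–Fan–Glicksberg)** A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.
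- **(T4, Prékopa)** A marginal of a log-concave function is log-concave.

### A.1 Proof of Theorem 4.1

Put $G_i^u(h,a_i)=V_i^u(h)-Q_i^u(h,a_i)\in[0,1]$. This is continuous in $u$, being a uniform limit of its finite-horizon versions. Hence choosing the first optimal action, in a fixed order, defines a selector.

Let
$$\mathcal K=\prod_{i,h}\big\{b_i(h,\cdot)\in L^\infty(\pi_i;\mathbb R^{A_i}):\ b_i(h,u)\in\Delta(A_i)\text{ a.e.}\big\},$$
with the product of the weak-* topologies. This set is convex, compact and metrizable.

*Two continuity facts.* Consider profiles $\beta^n$ and $\beta$, and a history $h$ that is admissible for $i$ under all of them.

**(a)** Suppose $\beta^n\to\beta$ pointwise at all observable histories shorter than $h$. Dominated convergence gives $W_j^n(h;\cdot)\to W_j(h;\cdot)$ pointwise. For each $x_i=(h,r)$, the densities in (2) then converge in $L^1(\pi_i)$. If also $b_i^n(h,\cdot)\to b_i(h,\cdot)$ weak-*, the integrals in (3) converge.

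**(b)** Suppose $\beta^n\to\beta$ pointwise everywhere. For each extension $h'$ of $h$, the opponents' continuation probability $\prod_{j\ne i}W_j^n(h';u_j)/W_j^n(h;u_j)$ converges. So finite-horizon payoffs from $h$ converge uniformly over $i$'s strategies. By discounting, $G_i^{u,n}(h,\cdot)\to G_i^u(h,\cdot)$ for every $u$, and hence in $L^1(\pi_i)$.

*A fixed point with trembles.* Fix $\eta\in(0,1)$. Given $b\in\mathcal K$, define rules by
$$\beta_i(x_i)=(1-\eta)\int b_i(h,u)\,\rho_i(du\mid x_i)+\eta\,\mathrm{Unif}(A_i).$$
This is a valid recursion, because $\rho_i(\cdot\mid x_i)$ involves the rules only at shorter histories. Every history is possible for every player. Let $\Psi(b)$ be the set of $b'\in\mathcal K$ such that
$$\int\sum_{a_i}b_i'(h,u)(a_i)\,G_i^u(h,a_i)\,\pi_i(du)=0\qquad\text{for all }i,h,\tag{4}$$
where $G$ is computed from these rules.

The set $\Psi(b)$ is nonempty and convex. By (a) and induction on length, the rules depend continuously on $b$, pointwise. By (b), $\Psi$ has a closed graph, since the pairing of a bounded weak-* convergent sequence with an $L^1$-convergent sequence converges. By (T3) there is a fixed point $b^\eta$, with associated rules $\beta^\eta$.

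*Removing the trembles.* The derivative of $\beta_i^\eta(h,r)(a_i)$ in $r^s$ is $(1-\eta)\sigma^{-2}$ times the posterior covariance of $b_i^\eta(h,u)(a_i)$ and $u_i(a^s)$. Its absolute value is at most $\sigma^{-2}$. By Arzelà–Ascoli and a diagonal argument, along some sequence $\eta\to0$ we have $\beta^\eta\to\beta$ pointwise and $b^\eta\to b$ in $\mathcal K$.

At every history admissible for $i$ under $\beta$, fact (a) gives (3), and fact (b) gives (4) with $b'=b$. So $b_i(h,u)$ is supported on optimal actions for $\pi_i$-almost every $u$. Replace it by the first optimal action on the remaining null set and at inadmissible histories. The result is a selector satisfying (3). ∎

### A.2 Proof of Lemma 4.2

Let $M=\lceil\sqrt T\rceil$. Divide $\Theta$ into $M^{N|A|}$ cubes of side $1/M$, and let $u^\circ$ be the center of the cube containing $u$. The rules do not depend on the game, so only rewards contribute to the divergence between the laws of $x^{T+1}$:
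$$\mathrm{KL}(P^u\|P^{u^\circ})\le NT\,\frac{(2M)^{-2}}{2\sigma^2}\le\frac{N}{8\sigma^2}.$$
Apply (T1), with $R$ the uniform mixture of the laws at the centers. This gives
$$J_i^{T+1}\le\mathsf I(u;x^{T+1})\le N|A|\log M+\frac N{8\sigma^2}.$$

Given $x_i^t$, the action $a_i^t$ is independent of $u$. By the chain rule, the divergence at $(u,x_i^t,a_i^t)$ therefore satisfies
$$E_i\,\mathrm{KL}(p^u\|\bar p)=J_i^{t+1}-J_i^t .$$
Under $\bar p$, the reward is a $[0,1]$-valued variable plus independent Gaussian noise. Hoeffding's lemma gives $\log E_{\bar p}\,e^{z(r-\bar m)}\le wz^2/2$ for all real $z$, where $w=\sigma^2+1/4$. Applying (T2) and optimizing over $z$ yields $(m^u-\bar m)^2\le2w\,\mathrm{KL}(p^u\|\bar p)$. With Pinsker's inequality, we obtain $Y_i^2\le2w\,\mathrm{KL}(p^u\|\bar p)$. Summing over $t$ finishes the proof. ∎

### A.3 Proof of Proposition 4.3

Fix $T$, work under $P_i$, and write $\rho_t=\rho_i(\cdot\mid x_i^t)$. Let $\mathrm{Ent}$ denote Shannon entropy.

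*Step 1: a short description of the posterior.* For $s\le T$ and $a\in A$, let $S_a^s=\sum_{k<s}r_i^k\mathbf 1\{a^k=a\}$. By (2),
$$\rho_s(du)\ \propto\ \exp\Big(\sigma^{-2}\sum_aS_a^s\,u_i(a)\Big)\,\zeta_{h^s}(du),$$
where the measure $\zeta_{h^s}$ depends only on the public history.

Let $Z_s=(\lfloor TS_a^s\rfloor)_{a\in A}$. Define $\hat\rho_s$ by the same formula with $Z_s/T$ in place of $S^s$. Then $\hat\rho_s$ is a function of $(h^s,Z_s)$. The two exponents differ by a quantity in $[0,\gamma]$, where $\gamma=|A|/(\sigma^2T)$. Hence
$$\rho_s\le e^{\gamma}\hat\rho_s.\tag{5}$$

An integer variable $X$ with $E|X|\le m$ has entropy at most $\log(2e(m+1))$. Indeed, its sign contributes at most $\log2$, and the geometric law maximizes the entropy of $|X|$ for a given mean. Since $E|\lfloor TS_a^s\rfloor|\le T^2(1+\sigma)+1$, we get
$$\mathrm{Ent}(Z_s)\le C\log(T+1).\tag{6}$$

*Step 2: prediction from an old posterior.* For $s\le t\le T$, the variable $Z_s$ is a function of $x_i^t$. Therefore
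$$E_i\,\mathrm{KL}\big(\beta_i(x_i^t)\|\bar\beta_i^t\big)=\mathsf I(a_i^t;x_i^t\mid h^t)=\mathsf I(a_i^t;Z_s\mid h^t)+\mathsf I(a_i^t;x_i^t\mid h^t,Z_s).$$
Because $h^{t+1}$ includes $a_i^t$, the first term satisfies
$$\mathsf I(a_i^t;Z_s\mid h^t)\le\mathrm{Ent}(Z_s\mid h^t)-\mathrm{Ent}(Z_s\mid h^{t+1}).\tag{7}$$

For the second term, apply (T1) with the predictor $\int b_i(h^t,u)\,\hat\rho_s(du)$, which is a function of $(h^t,Z_s)$. By (3), $\beta_i(x_i^t)$ and this predictor are the images of $\rho_t$ and $\hat\rho_s$ under the same kernel $b_i(h^t,\cdot)$. Data processing and (5) give
$$\mathsf I(a_i^t;x_i^t\mid h^t,Z_s)\le E_i\,\mathrm{KL}(\rho_t\|\hat\rho_s)\le E_i\,\mathrm{KL}(\rho_t\|\rho_s)+\gamma=J_i^t-J_i^s+\gamma.\tag{8}$$
The last equality uses $E_i\,\mathrm{KL}(\rho_t\|\rho_s)=\mathsf I(u;x_i^t\mid x_i^s)$.

*Step 3: summation over blocks.* Let $L=\lceil\sqrt T\rceil$. Split $\{1,\dots,T\}$ into at most $L$ intervals of length at most $L$. For each $t$, take $s$ to be the first round of its interval.

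Within an interval, (7) telescopes to at most $\mathrm{Ent}(Z_s)$. The terms $J_i^t-J_i^s$ sum to at most $L$ times the increase of $J_i$ over that interval. Thus
$$\sum_{t\le T}E_i\,\mathrm{KL}\big(\beta_i(x_i^t)\|\bar\beta_i^t\big)\le L\max_{s\le T}\mathrm{Ent}(Z_s)+LJ_i^T+T\gamma .$$
Now (6) and Lemma 4.2 give the first claim.

Finally, $f_i^u(h^t)=E_i[\beta_i(x_i^t)\mid u,h^t]$. Jensen's inequality gives $E_i\|f_i^u(h^t)-\bar\beta_i^t\|\le E_i\|\beta_i(x_i^t)-\bar\beta_i^t\|$, so
$$E_i\,\kappa_i^t\le2E_i\big\|\beta_i(x_i^t)-\bar\beta_i^t\big\|.\tag{9}$$
Pinsker's inequality and Cauchy–Schwarz give the second claim. ∎

### A.4 Proof of Proposition 4.4

We omit the subscript $i$ on $\lambda,\beta,b,\rho,V,Q,Y$, and put $n=|A_i|$. Let
$$g_t=V^u(h^t)-Q^u(h^t,a_i^t)\in[0,1].$$
Telescoping the Bellman equation gives $\Delta_i^t=E^u[\sum_{k\ge0}\lambda^kg_{t+k}\mid h^t]$. Hence
$$\sum_{t\le T}E_i\Delta_i^t\le\sum_{k\ge0}\lambda^k\Big(k+\sum_{t\le T}E_i\,g_t\Big),$$
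and it suffices to bound the average of $E_i\,g_t$.

Let $P^{(t)}$ be the law under which $u\sim\pi_i$ and player $i$ follows $\beta$ before round $t$, then follows the informed strategy $b(\cdot,u)$ from round $t$ on. The opponents keep their rules.

*Step 1: reduction to model errors along the informed path.* For $v\in\Theta$ and an observable history $x=(h,r)$ with $h$ admissible, set
$$M^v(x)=\int U_i^u\big(b(\cdot,v),f_{-i}^u\mid h\big)\,\rho(du\mid x)\in[0,1].$$
Given $x_i^t=x$, the action $a_i^t$ is independent of $u$ and has law $\int b(h,v)\rho(dv\mid x)$. Also,
$$\sum_{a_i}b(h,v)(a_i)\,Q^u(h,a_i)\ge U_i^u\big(b(\cdot,v),f_{-i}^u\mid h\big).$$
Integrating over independent $u$ and $v$, each with law $\rho(\cdot\mid x)$, gives
$$E_i[g_t\mid x_i^t=x]\le\int\big(V^v(h)-M^v(x)\big)\,\rho(dv\mid x).\tag{10}$$

Let $x'$ and $h'$ be the histories after action $a_i$ and observation $o$. Optimality of $b(\cdot,v)$ and Bayes' rule give, respectively,
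$$V^v(h)=\sum_{a_i}b(h,v)(a_i)\Big[(1-\lambda)m^v+\lambda\int V^v(h')\,p^v(do)\Big],$$
$$M^v(x)=\sum_{a_i}b(h,v)(a_i)\Big[(1-\lambda)\bar m+\lambda\int M^v(x')\,\bar p(do)\Big].$$
Subtract, and use $M^v\in[0,1]$ to replace $\bar p$ by $p^v$:
$$V^v(h)-M^v(x)\le\sum_{a_i}b(h,v)(a_i)\Big[Y(v,x,a_i)+\lambda\int\big(V^v(h')-M^v(x')\big)\,p^v(do)\Big].$$
Iterating this inequality and inserting it in (10) yields
$$E_i\,g_t\le\sum_{k\ge0}\lambda^k\,E^{(t)}Y^{t+k}.\tag{11}$$

*Step 2: the myopic case.* Only $k=0$ remains in (11). By (3), $b(h^t,u)(a_i)$ has conditional mean $\beta(x_i^t)(a_i)$ given $x_i^t$. In particular, it vanishes almost surely when that mean is zero. Summing over the other actions and using Cauchy–Schwarz,
$$E^{(t)}Y^t\le\Big(E_i\sum_{a_i}\frac{b(h^t,u)(a_i)^2}{\beta(x_i^t)(a_i)}\Big)^{1/2}\big(E_i(Y^t)^2\big)^{1/2}\le\big(n\,E_i(Y^t)^2\big)^{1/2}.$$
Lemma 4.2 gives the myopic bound.

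*Step 3: the discounted case.* Fix $\eta\in(0,1]$. Let $F_l$ be the event $\beta(x_i^{t+l})(a_i^{t+l})<\eta$. We claim that
$$P^{(t)}(F_l)\le n^{l+1}\eta.\tag{12}$$
Modify $P^{(t)}$ by letting $i$ play uniformly in rounds $t,\dots,t+l-1$, and call the resulting law $P^\circ$. Then $P^{(t)}\le n^lP^\circ$. Under $P^\circ$, player $i$'s rule before round $t+l$ does not depend on $u$. By (2) and (3), the action $a_i^{t+l}$ has conditional law $\beta(x_i^{t+l})$ given $x_i^{t+l}$. Hence $P^\circ(F_l)\le n\eta$, which proves (12).

The laws of $(u,x_i^{t+k},a_i^{t+k})$ under $P^{(t)}$ and $P_i$ differ only in $k+1$ own-action probabilities. Outside $F_0\cup\dots\cup F_k$, their likelihood ratio is at most $\eta^{-(k+1)}$. By (12) and Cauchy–Schwarz,
$$E^{(t)}Y^{t+k}\le2n^{k+1}\eta+\eta^{-(k+1)/2}\big(E_i(Y^{t+k})^2\big)^{1/2}.$$

Choose
$$K=\Big\lfloor\sqrt{\log T/(2\log(2n))}\Big\rfloor,\qquad \eta=(2n)^{-K}.$$
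Then $K\le T$ and $\eta^{-K/2}\le T^{1/4}$. In (11), use the preceding bound for $k<K$, and use $Y\le1$ for $k\ge K$. Lemma 4.2 at horizon $2T$ gives
$$\frac1T\sum_{t\le T}E_i\,g_t\le\frac{\lambda^K+2^{1-K}+C\delta_T}{1-\lambda}\le Ce^{-c\sqrt{\log T}}.\qquad∎$$

### A.5 Proofs of Theorems 5.1 and 5.2

We first record three pathwise inequalities. The triangle inequality gives
$$e_i^t\le Y_i^t+\sum_{j\ne i}\kappa_j^t.\tag{13}$$
When mixed actions change, each expected payoff changes by at most the sum of their total variation distances. So, for myopic players,
$$\Gamma^t\le\sum_i\Delta_i^t+2N\sum_j\kappa_j^t.\tag{14}$$

Next, couple actual play from $x^t$ with play of $f^u$ from $h^t$, using a maximal coupling of the next joint action while the public histories agree. The first disagreement occurs in round $t+l$ with probability at most $\sum_jE^u[\kappa_j^{t+l}\mid x^t]$. Therefore
$$d\big(\nu^u_{x^t},\mu^{f^u}_{h^t}\big)\le\sum_j\tilde\kappa_j^t,\qquad\text{where }\ \tilde\kappa_j^t:=\sum_{l\ge0}2^{-l}E^u[\kappa_j^{t+l}\mid x^t]\ \ge\ \kappa_j^t.\tag{15}$$

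**Theorem 5.2.** For nonnegative variables, $E\le BE_j$ for every $j$. The claims follow from (13), (14), Lemma 4.2 and Propositions 4.3 and 4.4. ∎

**Theorem 5.1.** Let $y_i^t=Y_i^t+\Delta_i^t+\tilde\kappa_i^t$. Since $\kappa_i^t\le1$,
$$\sum_{t\le T}E_i\tilde\kappa_i^t\le\sum_{l\ge0}2^{-l}\Big(l+\sum_{t\le T}E_i\kappa_i^t\Big).$$
The results of Section 4 therefore give $E_i[\frac1T\sum_{t\le T}y_i^t]\le Ce^{-c\sqrt{\log T}}$.

This bound is summable along $T=2^k$, so the averages tend to zero $P_i$-almost surely along that sequence. An average at any other $T$ is at most twice the average at the next power of two. Hence $\frac1T\sum_{t\le T}y_i^t\to0$ $P_i$-almost surely. By Fubini's theorem, this holds $P^u$-almost surely for all $u$ in a Borel set $\Theta_i$ with $\pi_i(\Theta_i)=1$.

Fix $u\in\bigcap_i\Theta_i$. A nonnegative sequence whose averages vanish tends to zero along a set of density one. Apply this to $\sum_iy_i^t$. Claim 2 is immediate, and (13) gives claim 1.

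The space of public-history profiles is compact and metrizable in the product topology. On it, the total gain from unilateral deviations is continuous, and so is the map $g\mapsto\mu^g$ in the metric $d$. By claim 2, every limit point of the continuations $f^u|_{h^t}$ along our set of rounds lies in $\mathrm{NE}(u)$. With (15), this gives claim 3. Claim 4 follows in the same way from (14) and continuity of $\Gamma(u,\cdot)$. ∎

### A.6 Proofs for Section 6

*Preliminaries.* The advantage of action $1$ over action $0$ is $q-\theta$ for player 1 and $1-2p$ for player 2. If $p\ge1/2$, the two deviation gains sum to at least
$$p(\theta-q)^++q(2p-1)\ge\theta(2p-1).$$
The case $p\le1/2$ is symmetric, with $1-\theta$ in place of $\theta$. Thus
$$\Gamma\ge\min\{\theta,1-\theta\}\,|2p-1|.\tag{16}$$

Player 2's reward likelihood does not involve $\theta$. In a self-consistent profile, its on-path mixed action is therefore a function $q(h)$ of the public history.

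For player 1, put $y^s=(2a_1^s-1)(1-2r_1^s)+a_2^s$. Then $y^s=\theta\pm\epsilon_1^s$, with the sign determined by $a_1^s$. Under $P^\theta$, the variable $y^s$ is $\mathcal N(\theta,1)$ and is independent of the past and of $a^s$. Let $S_n=\sum_{s\le n}y^s$. Player 1's posterior in round $n+1$ is $\mathcal N(S_n/n,1/n)$ truncated to $[0,1]$. Its probability of choosing action $1$ is
$$p_{n+1}=\frac{\Lambda_{[0,q]}(S_n)}{\Lambda_{[0,1]}(S_n)},\qquad \Lambda_D(s):=\int_De^{s\vartheta-n\vartheta^2/2}\,d\vartheta,\qquad q=q(h^{n+1}).\tag{17}$$

**Proof of Theorem 6.1.** Call a positive function $\psi$ on $\mathbb R$ *$K$-flat* if $\psi(s)e^{Ks^2/2}$ is log-convex. This property is preserved by translation and by increasing $K$. The constants add under multiplication. We need three further facts.

(i) *If $D\subseteq[0,1]$ has positive length, then $\Lambda_D/\Lambda_{[0,1]}$ is $(1/n)$-flat.* The numerator is log-convex by Hölder's inequality. By (T4), the function
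$$\Lambda_{[0,1]}(s)\,e^{-s^2/(2n)}=\int_0^1e^{-(s-n\vartheta)^2/(2n)}d\vartheta$$
is log-concave.

(ii) *Convolving a $K$-flat density with a normal density of variance one gives a $K/(1+K)$-flat density.* By translation, we may take the normal mean to be zero. Write $\psi(w)=\chi(w)e^{-Kw^2/2}$ with $\chi$ log-convex. Then
$$\int\psi(w)e^{-(s-w)^2/2}dw=e^{-\frac{Ks^2}{2(1+K)}}\int\chi\Big(z+\frac s{1+K}\Big)e^{-(1+K)z^2/2}dz .$$
The last integral is a mixture of log-convex functions of $s$, so it is log-convex.

(iii) *A $K$-flat density is bounded by $\sqrt{K/(2\pi)}$.* For each $s_0$, a supporting line gives a number $\xi$ with $\psi(s)\ge\psi(s_0)e^{\xi(s-s_0)-K(s-s_0)^2/2}$ for all $s$. Integrating yields $1\ge\psi(s_0)\sqrt{2\pi/K}$.

Fix $\theta$. Let $\psi_n$ be the density of $S_n$ given a public history $h^{n+1}$ of positive probability. The density $\psi_1$ is $1$-flat. To obtain $\psi_{n+1}$, we multiply $\psi_n$ by the likelihood of $a^{n+1}$, normalize, and convolve with the law of $y^{n+1}$. By (17), that likelihood is a constant times a ratio as in (i). So $\psi_n$ is $K_n$-flat, where $K_n$ follows the scalar Kalman recursion
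$$K_1=1,\qquad \frac1{K_{n+1}}=1+\frac1{K_n+1/n}.$$

By induction, $K_n\le2/\sqrt n$. Indeed, that bound implies
$$\frac1{K_{n+1}}\ge1+\frac n{2\sqrt n+1}\ge\frac{\sqrt n}2+\frac34\ge\frac{\sqrt{n+1}}2 .$$
By (iii), $\psi_n\le n^{-1/4}$. Since $q$ is a function of $h^{n+1}$, with probability at least $1/2$ we have $|S_n-nq|\ge n^{1/4}/4$. Let $\Phi$ be the standard normal distribution function, whose derivative exceeds $1/3$ on $[-1/4,1/4]$. On this event,
$$\Big|\Phi\Big(\frac{nq-S_n}{\sqrt n}\Big)-\frac12\Big|\ge\frac{n^{-1/4}}{12}.$$

Now let $\theta\in[1/3,2/3]$ and $\tau_n=2\Phi(-\sqrt n/6)$. With probability at least $1-\tau_n$, we have $S_n/n\in[1/6,5/6]$. Truncation to $[0,1]$ then removes mass at most $\tau_n$ from $\mathcal N(S_n/n,1/n)$. So $p_{n+1}$ is within $\tau_n$ of $\Phi((nq-S_n)/\sqrt n)$. By (16), for large $n$,
$$E^\theta\,\Gamma^{n+1}\ge\frac23\Big(\frac12-\tau_n\Big)\Big(\frac{n^{-1/4}}{12}-\tau_n\Big)=\Big(\frac1{36}-o(1)\Big)n^{-1/4}.$$
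The error term depends only on $n$, which proves the first claim.

For the second claim, work under the common prior. Here $\kappa_2^t=0$, and player 2's forecast is $\bar\beta_1^t$. By (9) and (14),
$$E\,\Gamma^t\le E\Delta_1^t+E\Delta_2^t+8E\,e_2^t.$$
The average of the left side is at least $cT^{-1/4}$ for large $T$. By Proposition 4.4, the first two terms on the right average to $O(\sqrt{\log T/T})$. The claim follows. ∎

**Proof of Proposition 6.2.** By Theorem 5.1, for almost every $\theta$ the averages of $q(h^t)$ converge to $\theta$ almost surely. By the strong law for bounded martingale differences, so does the empirical frequency of $a_2^t=1$. The events "this frequency converges to $\theta$" are pairwise disjoint. Hence $R$ gives positive probability to at most countably many of them. ∎

**Proof of Proposition 6.3.** By (16), it suffices to show that player 1's action is pure. In case 1, player 1 has no uncertainty to sample. Its best response is unique unless $\theta$ lies in the countable set of values $q(h)$.

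In case 2, its posterior mean in round $n+1$ is $(\log\Lambda_{[0,1]})'(S_n)$. This is a strictly increasing function of a normal variable. Almost surely it equals none of the values $q(h)$, for any $n\ge1$. ∎

**Proof of Proposition 6.4.** Keep player 1 and the prior on $\theta$. Give player 2 a constant payoff. Add a player 3 with payoff $\mathbf 1\{a_3=a_1\}$, whose action affects no other payoff.

Every action of player 2 is optimal, so every public-history strategy $q(\cdot)$ is a PS-BR rule. Given $q(\cdot)$ and a fixed tie-breaking order, (3) defines the rules of players 1 and 3 round by round, in that order. Let them play uniformly at inadmissible histories. The profile is self-consistent. Player 1 follows (17) on the path of play, and player 3's rule depends only on the public history.

Let $q=1$ except on the path of play in rounds $t_1<t_2<\cdots$, which we choose recursively. In round $t_k$, let $q$ be the median of the conditional law of $\theta$ given $h^{t_k}$. This law is atomless.

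When $q=1$, player 1 surely chooses action $1$, and the round reveals nothing publicly about $\theta$. So the medians used in round $t_k$ form a finite set that does not depend on how large $t_k$ is. Player 1's own posterior concentrates at $\theta$, which almost surely lies outside this set. We can therefore choose $t_k$ so large that
$$E\max\{p_{t_k},1-p_{t_k}\}\ge1-1/k.$$

By the choice of the median, $E[p_{t_k}\mid h^{t_k}]=P(\theta<q\mid h^{t_k})=1/2$. Player 3's expected payoff in round $t_k$ is thus $1/2$, while a best response to $p_{t_k}$ earns at least $1-1/k$ in expectation. Hence $E\,\Gamma^{t_k}\ge1/2-1/k$. ∎
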